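# The Approximation Threshold of Two-Phase Cutting with Tolerance Intervals Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Items have sizes and tolerance intervals. They may share a compartment when their intervals have a common point and their total size is at most $d_{\max}$. For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm that groups all items into at most $(3/2+\epsilon)\mathrm{OPT}$ compartments. We also study the two-phase cutting stock problem, in which the compartments are separated by walls, padded with scrap up to a minimum width, and cut from rolls. For this problem we use at most $(3/2+\epsilon)\mathrm{OPT}+O_\epsilon(1)$ rolls. The numbers of different sizes and intervals are unrestricted. Unless $P=NP$, neither problem has an asymptotic approximation ratio below $3/2$.

**Key Words:** Approximation algorithms, cutting stock, bin packing, interval compatibility.

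## 1 Introduction

Let $S$ be a set of $n$ items. Item $e$ has a size $s_e\in(0,d_{\max}]$ and a closed interval $I_e$. A *compartment* is a nonempty set $C\subseteq S$ with *load* $s(C)=\sum_{e\in C}s_e\le d_{\max}$, together with a *position* that lies in the intervals of all its items. A *grouping* is a partition of $S$ into compartments. We study two problems.

- GROUPING asks for a grouping with the fewest compartments. Equivalently, it is bin packing with time windows.
- CUTTING also has a wall size $d\ge0$, a minimum width $d_{\min}\in[0,d_{\max}]$ and a roll width $K\ge d+d_{\max}$. Compartment $C$ has *width* $d+\max\{d_{\min},s(C)\}$. We must choose a grouping and pack its compartments into the fewest rolls.

Thus an underfilled compartment is padded with scrap. If padding were forbidden, deciding whether any solution exists would already contain the Partition problem.

The motivation is the steel cutting process behind the class-constrained knapsack problem of Xavier and Miyazawa [10]. A raw roll is cut into primary rolls, which are the compartments. Each primary roll is treated to reach one hardness and is then cut into the ordered items. An order specifies an *interval* of acceptable hardness. In [10], overlapping intervals are merged into fixed classes before the optimization begins, and a single roll is filled. Here we make the choice of classes part of the optimization, and we cut the whole order. Fixed classes are the special case in which any two intervals are equal or disjoint. A further discrete attribute, such as thickness, is represented by using a separate part of the line for each of its values.

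An algorithm has *ratio* $\alpha$ if its cost is at most $\alpha\,\mathrm{OPT}$, and *asymptotic ratio* $\alpha$ if this holds up to an additive constant.

**Results:** For every fixed $\epsilon>0$ we obtain, in deterministic polynomial time:

1. ratio $3/2+\epsilon$ for GROUPING (Theorem 4.6);
2. asymptotic ratio $3/2+\epsilon$ for CUTTING (Theorem 2.2);
3. at most $(1+\epsilon)\mathrm{OPT}$ compartments for GROUPING, if the algorithm may use loads up to $(1+\epsilon)d_{\max}$ (Theorem 4.6).

The constant $3/2$ in the first two results is optimal unless $P=NP$ (Theorem 5.1). The exponents of the running times grow quickly with $1/\epsilon$.

There are two obstacles. First, dividing items with short intervals between two nearly full compartments is a Partition instance, and an input may contain linearly many of these. Second, a large item with a long interval may be wanted at both ends of that interval, in compartments that have no room for rounding its size. The first obstacle alone costs half a compartment per compartment, so nothing is left to pay for the second.

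We show that the same half can pay for both. Each obstacle is described by a *matching* on the compartments, and it disappears if we make room in either end of every matched pair. The union of two matchings is bipartite, so it suffices to make room in half of the compartments.

**Related Work:** For one roll and fixed classes, Xavier and Miyazawa [10] give a PTAS for the knapsack objective when $d_{\min}=0$. In [11] they minimize the number of rolls, again with fixed classes and $d_{\min}=0$. They analyze algorithms based on First Fit and Best Fit, and give an asymptotic scheme for a constant number of classes. Finke et al. [7] study interval compatibility with cardinality bounds in place of sizes.

GROUPING is bin packing with conflicts in which the conflict graph is the complement of an interval graph, and hence perfect. For perfect conflict graphs the ratio was improved from $2.7$ [8] to $2.5$ [5] and then to $2.445$ [3]. We know of no better published ratio for GROUPING.

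Our two-scale division of the line follows the work on throughput maximization of Chuzhoy et al. [2] and Armbruster et al. [1]. In particular, we take from [1] the replacement of items by slots and the special role of the two end blocks of an interval. We also use linear grouping [6] and the sparsity of basic solutions [9]. The lower bound is the usual argument with disjoint copies of Partition; compare [4]. The new ingredients are the matching of Lemma 3.1 and the rounding that combines it with the conflicts between end blocks.

**Organization:** Section 2 reduces CUTTING to a problem that we call PROFILE. Section 3 treats a constant number of compartments. Section 4 solves PROFILE and GROUPING. Section 5 gives the lower bound.

## 2 Generic Algorithm

All input numbers are rational. We scale them so that $d_{\max}=1$, and assume that $1/\epsilon\ge10$ is an integer. The notation $O(\cdot)$ hides absolute constants, while $O_\epsilon(1)$ may depend on $\epsilon$ and on the constant $r$ below. Errors of $O(\epsilon)$ suffice, since $\epsilon$ can be rescaled.

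Let $c\in[0,1]^r$ and $b\in\mathbb R_{\ge0}^r$. A grouping *fits $(c,b)$ with surplus $E$* if all but at most $E$ of its compartments can be given *types* in $\{1,\dots,r\}$ so that at most $b_j$ have type $j$, and those of type $j$ have load at most $c_j$.

PROBLEM PROFILE: The input consists of the items, a vector $\bar m=(m_1,\dots,m_r)$ of nonnegative integers with sum $m\le n$, and a polytope $P\subseteq[0,1]^r$ given by inequalities. It is *solvable* if some grouping fits $(c^*,\bar m)$ with surplus $0$ for some $c^*\in P$.

The polytope is needed because the right capacities $c^*$ are subset sums, which cannot be enumerated. We prove the following theorem in Section 4.

**Theorem 2.1** *For fixed $\epsilon$ and $r$, a polynomial time algorithm finds, for every solvable instance of* PROFILE, *a vector $c\in P$ and a grouping, with its types, that fits $(c,\frac32\bar m)$ with surplus $\epsilon m+O_\epsilon(1)$.*

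We call $\epsilon$ the *accuracy* of this subroutine. On an unsolvable instance it may fail or return a larger surplus.

Figure 1 shows the algorithm for CUTTING. A *pattern* is a vector $p$ of $\epsilon^{-3}$ nonnegative integers with sum at most $\epsilon^{-2}$. It specifies how many compartments of each type go into a roll. The number of patterns is $O_\epsilon(1)$.

> ALGORITHM $Cut_\epsilon$
>
> 1. Let $\omega=d+d_{\min}$. If $\omega\ge\epsilon^2K$, let $S_1=S$ and $S_2=S_3=\emptyset$. Otherwise let $S_1=\{e:s_e>\epsilon K\}$, $S_2=\{e:s_e\le\omega/\epsilon\}$ and $S_3=S\setminus(S_1\cup S_2)$.
> 2. Put each item of $S_3$ in its own compartment.
> 3. Let $u=\min\{1,2\omega/\epsilon\}$. If $S_2\neq\emptyset$, solve PROFILE on $S_2$ for every $\bar m$, with maximum load $u$ in place of $1$, accuracy $\epsilon^2$ and $P=\{(\epsilon^2u,2\epsilon^2u,\dots,u)\}$. Keep the grouping of least total width.
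> 4. For all integers $V$ and $x_p$ in $[0,n]$, with one $x_p$ per pattern, such that $\bar m=\sum_px_pp$ has sum at most $n$, perform steps 5–7.
> 5. Solve PROFILE on $S_1$ with accuracy $\epsilon^3$. The polytope is given by $d_{\min}\le c_j\le1$, by $\sum_jm_j(d+c_j)\le VK$, and by $\sum_jp_j(d+c_j)\le K$ for all $p$ with $x_p>0$.
> 6. Pack the typed compartments into $\lceil3x_p/2\rceil$ rolls of each pattern $p$. Give each surplus compartment its own roll.
> 7. Add the compartments of steps 2 and 3 by First Fit.
> 8. Return the best solution found.

Figure 1: Algorithm for CUTTING. Failed calls to the subroutine are skipped.

**Theorem 2.2** *For fixed $\epsilon$,* CUTTING *has a polynomial time algorithm that uses at most $(3/2+\epsilon)\mathrm{OPT}+O_\epsilon(1)$ rolls.*

*Proof.* Algorithm $Cut_\epsilon$ runs in polynomial time, and all its candidates are feasible.

Split each compartment $C$ of an optimal solution into its part in $S_1$, its single items from $S_3$, and pieces from $S_2$ of load at most $u$. A greedy split ensures that all resulting pieces but at most one have load above $\omega/\epsilon$. Splitting a compartment in two increases the total width by at most $\omega$, so the increase for $C$ is at most $\epsilon s(C)$. We obtain groupings $O_i$ of the sets $S_i$ whose total widths satisfy
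$$W_1+W_2+W_3\le(1+\epsilon)K\,\mathrm{OPT}.$$

Consider step 3. Rounding a load of $O_2$ up to a multiple of $\epsilon^2u\le2\epsilon\omega$ increases the width by a factor of at most $1+2\epsilon$. Also $|O_2|\le W_2/\omega$, and a surplus compartment has width at most $3\omega/\epsilon\le3\epsilon K$. Hence step 3 finds total width at most $(3/2+O(\epsilon))W_2+O_\epsilon(1)K$.

The grouping $O_1$ fits in $\mathrm{OPT}$ rolls with at most $\epsilon^{-2}$ compartments each. Sort its compartments by non-increasing load and divide them into $\epsilon^{-3}$ groups of
$$g=\lceil\epsilon^3|O_1|\rceil\le\epsilon\mathrm{OPT}+1$$
compartments, where the last groups may be short or empty. Let $c_j^*$ be the maximum of $d_{\min}$ and the loads in group $j$. Enlarge the compartments of group $j$ to width $d+c^*_j$. Those of group $j+1$ fit in the old places of group $j$, and those of group $1$ can take new rolls. This packing has at most $\mathrm{OPT}+g$ rolls and total width at most $W_1+gK$.

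Let $x_p$ count the nonempty rolls of pattern $p$ in this packing, and let $V$ be its total width divided by $K$, rounded up. For these values the instance in step 5 is solvable, and the surplus is at most $\epsilon\mathrm{OPT}+O_\epsilon(1)$. Step 6 therefore uses $(3/2+O(\epsilon))\mathrm{OPT}+O_\epsilon(1)$ rolls. The width it packs is at most $\frac32W_1+O(\epsilon)K\,\mathrm{OPT}+O_\epsilon(1)K$.

If step 7 opens no roll, we are done. Otherwise all rolls but one are filled to at least $(1-3\epsilon)K$, because the added compartments have width at most $3\epsilon K$. The total width is at most $(3/2+O(\epsilon))K\,\mathrm{OPT}+O_\epsilon(1)K$, and the bound follows again. □

## 3 A Constant Number of Compartments

Let $L$ be a set of items and let $t_1,\dots,t_h$ be positions, not necessarily distinct. Write $[h]=\{1,\dots,h\}$. An *assignment* is a map $f:L\to[h]$ with $t_{f(e)}\in I_e$ for all $e$.

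A *sketch* consists of sets $A_e\subseteq[h]$ for $e\in L$, and a matching $M$ on $[h]$. Capacities $\rho_1,\dots,\rho_h$ *support* the sketch if
$$s(\{e\in L:A_e\subseteq T\})\le\sum_{a\in T}\rho_a\qquad\text{for all }T\subseteq[h].\tag{1}$$
By the max-flow min-cut theorem, this means that the items can be distributed fractionally within the capacities, with each $e$ using only $A_e$.

In the next lemma it is essential that the list does not depend on the capacities, and that $R$ may contain either end of each edge.

**Lemma 3.1** *Fix an integer $k$ and $\gamma\in(0,1]$. Given $L$ and $h\le k$ positions, we can compute in polynomial time a list of sketches with the following properties.*

*(a) For every assignment $f$, some listed sketch has $f(e)\in A_e$ for all $e$.*

*(b) Suppose that $\rho$ supports a listed sketch and that $R\subseteq[h]$ meets every edge of its matching. Then we can partition $L$ in polynomial time into sets $L_a$ ($a\in[h]$) and $X_a$ ($a\in R$) such that $s(L_a)\le\rho_a$, $s(X_a)\le\gamma\rho_a$, and $t_a\in I_e$ for every item $e$ of $L_a$ or $X_a$.*

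*Proof.* Let $N=\lceil2k/\gamma\rceil$. We first describe the sketch belonging to an assignment $f$.

Let $Q_a$ consist of the $N$ largest items of $f^{-1}(a)$, or all of them if there are fewer. Let $\tau_a$ be the smallest size in $Q_a$ if $|Q_a|=N$, and $0$ otherwise. Call $e$ *admissible for $a$* if $t_a\in I_e$ and $s_e\le\tau_a$.

For $a\ne b$, let $Q_{ab}$ consist of the $k$ largest items of $f^{-1}(a)$ that are admissible for $b$, or all of them if there are fewer. Let $\tau_{ab}$ be the smallest size in $Q_{ab}$ if $|Q_{ab}|=k$, and $0$ otherwise.

The items of $Q_a\cup\bigcup_bQ_{ab}$ are *fixed* to $a$ and get $A_e=\{a\}$. For any other item, put $a$ in $A_e$ if $e$ is admissible for $a$ and $s_e\le\tau_{ab}$ for every $b\ne a$ for which $e$ is admissible. Then $f(e)\in A_e$ for all $e$.

Give the pair $\{a,b\}$ the weight $\mu_{ab}=\min\{\tau_{ab},\tau_{ba}\}$. Build $M$ greedily, scanning the pairs by non-increasing weight. Every pair then shares an end with an edge of $M$ of at least the same weight.

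The sketch depends only on the sets $Q_a$ and $Q_{ab}$. We list the sketches of all families of such sets in which:

- $|Q_a|\le N$ and $|Q_{ab}|\le k$;
- no item is fixed to two indices;
- the items fixed to $a$ have $t_a$ in their intervals;
- the items of $Q_{ab}$ are admissible for $b$.

There are polynomially many families, and (a) holds.

For (b), take a basic solution of the fractional distribution problem. It has at most $|L|+h$ positive variables, so at most $k$ items are split. Let $L_a$ be the set of unsplit items sent to $a$. It contains all items fixed to $a$, and so $N\tau_a\le\rho_a$.

For each edge $\{a,b\}\in M$ with $a\notin R$, we have $b\in R$. Move $Q_{ab}$ from $L_a$ to $X_b$. This frees space at least $k\mu_{ab}$ in $L_a$.

A split item $e$ has two different indices $a,b\in A_e$. It is admissible for both, and hence $s_e\le\mu_{ab}$. One of them, say $a$, lies on an edge of $M$ of weight at least $s_e$. If $a\notin R$, put $e$ in $L_a$, where the freed space suffices for $k$ such items. If $a\in R$, put $e$ in $X_a$.

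Each $X_a$ now has at most $2k$ items, all admissible for $a$. Thus $s(X_a)\le2k\tau_a\le\gamma\rho_a$. □

**Corollary 3.2** *Fix $k$ and $\epsilon$. If an instance of* GROUPING *has $\mathrm{OPT}\le k$, we can find in polynomial time a grouping with at most $\frac32\mathrm{OPT}$ compartments. We can also find one with at most $\mathrm{OPT}$ compartments if loads up to $1+\epsilon$ are allowed.*

*Proof.* Try every $h\le k$, all choices of positions among the interval endpoints, and all listed sketches supported by $\rho_a=1$. For the first statement take $\gamma=1$, let $R$ contain one end of each edge, and make each $X_a$ a compartment. For the second take $\gamma=\epsilon$ and $R=[h]$, and use the sets $L_a\cup X_a$. □

## 4 Solving Problem PROFILE

Throughout this section the instance is solvable, and $O$ is a grouping that fits $(c^*,\bar m)$ with surplus $0$. In particular, $s(S)\le m$. After replacing the endpoints by their ranks, we may regard each $I_e$ as a set of consecutive positions in $\{1,\dots,2n\}$.

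### 4.1 Dividing the Line

**Lemma 4.1** *If $q$ given positions meet all intervals of a set $X$ of items, we can group $X$ into at most $2s(X)+q$ compartments.*

*Proof.* Put each item alone at one of these positions, and merge compartments at the same position while possible. At each position, at most one compartment has load at most $1/2$. □

A smallest set of positions meeting all intervals is found greedily and has at most $m$ elements. So we can compute a grouping $G$ with at most $3m$ compartments. Number them in order of position, and let
$$\Delta_i=\epsilon^{-1}(r\epsilon^{-12})^i,\qquad 0\le i\le1/\epsilon.$$
The *$i$-marks* are the position $2n$ and the positions of the compartments numbered $\Delta_i,2\Delta_i,\dots$. Every $(i+1)$-mark is an $i$-mark.

Fix a *level* $i<1/\epsilon$, and write $\Delta=\Delta_i$ and $k=\Delta/\epsilon$. Cutting the line just after every $i$-mark divides it into *blocks*. Cutting it just after every $(i+1)$-mark divides it into *zones*. There are at most $3\epsilon m+1$ blocks, and the number of zones is $z\le3m/\Delta_{i+1}+1$.

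An item is *local* if its interval contains no $i$-mark. It is *long* if its interval contains an $(i+1)$-mark. The other items are *intermediate*.

The interval of a local item lies inside one block. In $G$, the local items of a block belong to consecutively numbered compartments, none of whose numbers is a multiple of $\Delta$. So we know a grouping of these items into fewer than $\Delta$ compartments.

For the analysis, call an item *misplaced* if some endpoint of its interval lies in the same zone as its position in $O$, but in a different block.

**Lemma 4.2** *At some level, the intermediate and misplaced items have total size at most $3\epsilon m$.*

*Proof.* The sets of marks are nested. Hence an item is intermediate at no more than one level, and each of its endpoints makes it misplaced at no more than one level. Now average over the $1/\epsilon$ levels. □

### 4.2 The Linear Program

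Fix a level and a vector $c\in[0,1]^r$. The intermediate items will be grouped separately and do not appear in the program.

**Grades.** A long item is *tiny* if $s_e\le\epsilon^2$, and *large* otherwise.

- A tiny item has grade $0$ and weight $w_e=s_e/\epsilon$. A slot of grade $0$ has size $\epsilon$.
- A large item has grade $\kappa=\lceil s_e/\epsilon^5\rceil$ and weight $w_e=1$. A slot of this grade has size $\kappa\epsilon^5$.

A slot holds items of total weight at most $1$. Note that $s_e\le w_e\le1$.

**Places.** Every slot belongs to a *place*, which determines the long items that are *eligible* for it. There are three kinds of places.

- For $(\kappa,t,\rightarrow)$, an item is eligible if it has grade $\kappa$ and its interval contains $t$ and all later positions of the zone of $t$.
- The place $(\kappa,t,\leftarrow)$ is defined in the same way with the earlier positions.
- For $(Z,\sigma)$, where $Z$ is a zone and $\sigma$ is the size of a large item, the slots have size $\sigma$. An item is eligible if it is large, $Z\subseteq I_e$ and $s_e\le\sigma$.

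If $e$ is long of grade $\kappa$ and $t\in I_e$, then $e$ is eligible for $(\kappa,t,\rightarrow)$ or for $(\kappa,t,\leftarrow)$, because $I_e$ contains the last position of some zone.

The places with the same grade, zone and arrow form a *chain*, ordered in the direction of the arrow. The places $(Z,\sigma)$ of a zone form one more chain, ordered by increasing $\sigma$. An item that is eligible for a place is eligible for all later places of its chain. There are at most $3\epsilon^{-5}z$ chains.

**Frames.** A *frame* describes a compartment without its local items. It has a position $t$, a type $j$ and a *reserved space* of at most $1$. It takes one of four forms.

1. It has any number of slots at places $(\kappa,t,\rightarrow)$ and $(\kappa,t,\leftarrow)$. It reserves their total size plus a margin of $\epsilon^3$.
2. It has no slot and reserves nothing.
3. It has one slot at a place $(Z,\sigma)$ with $t\in Z$, and reserves $\sigma$.
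4. It *claims* one large item $e$ and reserves $s_e$. Here $t\in I_e$, and the block of $t$ must contain an endpoint of $I_e$.

Frames of form 1 are *loose*, and the others are *tight*. A frame has at most $\epsilon^{-2}$ slots, so there are polynomially many frames.

**Configurations.** An ordinary *configuration* of a block consists of at most $k$ frames with positions in the block, no two of which claim the same item, together with a sketch. The sketch is taken from the list of Lemma 3.1 for these positions, the local items of the block and $\gamma=\epsilon^3$. For a frame $a$ of type $j$, let $\rho_a$ be $c_j$ minus its reserved space. The configuration is *valid* if $\rho$ supports the sketch.

Each block also has the configuration *dump*, which is always valid. It has no frames, and it means that the local items are grouped as in $G$.

To represent compartments without local items, we add $m$ *dummy blocks*. A valid configuration of a dummy block is either empty or a single loose frame, at any position, whose reserved space is at most the capacity $c_j$ of its type. Altogether there are polynomially many configurations.

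**The program.** The *resources* are the places, the $r$ types, and one further resource called *waste*. Write $\mathbf 1_q$ for the unit vector of resource $q$. A long item $e$ has the following *options* $o$, each with a usage vector $a(e,o)$.

| Option | Valid when | $a(e,o)$ |
|---|---|---|
| place $\pi$ | $e$ is eligible for $\pi$ | $w_e\mathbf 1_\pi$ |
| half a compartment of type $j$ | $2s_e\le c_j$ | $\frac12\mathbf 1_j$ |
| a whole compartment of type $j$ | $s_e\le c_j$ | $\mathbf 1_j$ |
| waste | always | $s_e\mathbf 1_{\rm waste}$ |

The usage of a dump is $\Delta\mathbf 1_{\rm waste}$. The usage $a(F)$ of any other configuration $F$ is a sum over its frames. A frame of type $j$ contributes $\mathbf 1_j$, and $-\mathbf 1_\pi$ for each of its slots, where $\pi$ is the place of the slot. A frame of form 2 or 3 contributes a further $\frac12\mathbf 1_j$.

Given $b=(b_1,\dots,b_r)$, let $\hat b$ have the entries $b_j$ on the types, $0$ on the places and $8\epsilon m$ on waste. The system $\mathrm{LP}(c,b)$ has nonnegative variables $x_F$ and $y_{eo}$ for the valid configurations and options, and the constraints
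$$
\begin{aligned}
\sum_{F\text{ of }B}x_F&=1&&\text{for every block or dummy block }B,\\
\sum_oy_{eo}+\frac12\sum_{F\text{ claims }e}x_F&=1&&\text{for every long item }e,\\
\sum_Fx_F\,a(F)+\sum_{e,o}y_{eo}\,a(e,o)&\le\hat b.
\end{aligned}
$$
A claim covers only half of its item, because the rounding will give up about half of the claims.

**Lemma 4.3** *At the level of Lemma 4.2, $\mathrm{LP}(c^*,\frac32\bar m)$ is feasible. If, for every $j$, all compartments of type $j$ in $O$ have load at most $c_j^*-\epsilon^2$, then $\mathrm{LP}(c^*,\bar m)$ is feasible.*

*Proof.* Remove the intermediate items from $O$, and send the misplaced long items to waste. Dump every block whose local items occupy more than $k$ compartments, and remove those items. Such compartments have their positions in that block, so at most $m/k$ blocks are dumped. The waste so far is at most $3\epsilon m+\Delta m/k=4\epsilon m$.

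Consider a compartment with position $t$ and type $j$. Divide its tiny items between the places $(0,t,\rightarrow)$ and $(0,t,\leftarrow)$, respecting eligibility. For a part of total size $v$, create $\max\{0,\lfloor v/\epsilon\rfloor-1\}$ slots. Fill them fractionally and send the remainder to waste. The remainder is less than $2\epsilon$, and it is at least $\epsilon$ if a slot was created. The total waste is now at most $8\epsilon m$.

*Case 1: a slot was created, or there are at least two large items.* If there are at least two large items, give the smallest one the option of half a compartment of type $j$, which is valid for it. In either event we have freed space at least $\epsilon^2$. Give each remaining large item a slot of its grade at position $t$, with an arrow for which it is eligible. Rounding these sizes adds at most $\epsilon^{-2}\epsilon^5=\epsilon^3$, so there is still room for the margin. We obtain a loose frame, and the usage of type $j$ is at most $3/2$.

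*Case 2: only local items and at most one large item $e$ remain.* If there is no local item, give $e$, if present, a whole compartment of type $j$. If there are local items and no large item, use a frame of form 2. Otherwise, since $e$ is not misplaced, one of the following holds.

- The interval $I_e$ contains the zone $Z$ of $t$. Use a frame of form 3 and assign $e$ to its place $(Z,s_e)$.
- An endpoint of $I_e$ lies in the block of $t$. Use a frame that claims $e$, and set $y_{eo}=1/2$ for the option of a whole compartment of type $j$.

Again the usage of type $j$ is at most $3/2$.

Give the loose frames without local items to different dummy blocks. A block that was not dumped receives the at most $k$ frames containing its local items, and the sketch that Lemma 3.1(a) gives for their assignment in $O$. The local items of frame $a$ have total size at most $\rho_a$, so (1) holds. This is a feasible solution.

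Under the second hypothesis every compartment already has free space $\epsilon^2$. We make all frames loose, without moving any large item to half a compartment. Each compartment then uses one unit of its type. □

### 4.3 Rounding the Solution

We use the following standard fact three times.

**Lemma 4.4** *Suppose we are given finitely many finite sets of vectors in $\mathbb Q^D$, all of $\ell_1$-norm at most $\Lambda$, and a probability distribution on each set. In polynomial time we can choose one vector from each set so that their sum is within $\ell_1$-distance $2D\Lambda$ of the sum of the expectations.*

*Proof.* The families of distributions with the given sum of expectations form a polytope, defined by nonnegativity, one equation per set and $D$ further equations. At a vertex, at most $D$ of the distributions are not concentrated on one vector. An arbitrary choice for one of these changes the sum by at most $2\Lambda$. □

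**Lemma 4.5** *Suppose that the intermediate items have total size at most $3\epsilon m$, that $\sum_jb_j\le2m$, and that $\mathrm{LP}(c,b)$ is feasible. Then we can find in polynomial time a grouping that fits $(c,b)$ with surplus $O(\epsilon m)+O_\epsilon(1)$.*

*Proof.* Compute a feasible solution $(x,y)$.

*Step 1: merging places.* The *supply* of a place is its number of slots, weighted by $x$. Consider a chain of total supply $U$. Represent its places, in order, by consecutive half-open subintervals of $[0,U)$ whose lengths are their supplies. Inside the subinterval of $\pi$, draw each demand $w_ey_{e\pi}$ as a separate piece of that length.

Divide the chain into at most $\epsilon^{-3}$ *segments*, starting a new segment at every place whose subinterval contains a positive multiple of $\epsilon^3U$. Shift all demand to the right by $\epsilon^3U$. Send the part that leaves $[0,U)$ to waste, and assign the rest to the segments in which it lands.

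Every shifted point reaches or passes a positive multiple of $\epsilon^3U$. So the segment in which it lands starts no earlier than its original place, and its item is eligible for *every* place of that segment. The demand in each segment is at most its supply.

The total supply is at most $2m\epsilon^{-2}$, so the waste grows by at most $2\epsilon m$. From now on we use segments instead of places, both as resources and as options, and we raise the waste entry of $\hat b$ to $10\epsilon m$. All constraints still hold.

The number of resources is now $D\le4r\epsilon^{-8}z$. Put $\Lambda=2k\epsilon^{-2}$. Then
$$D\Lambda\le8r\epsilon^{-11}\Delta\Big(\frac{3m}{r\epsilon^{-12}\Delta}+1\Big)=24\epsilon m+O_\epsilon(1).\tag{2}$$

*Step 2: choosing configurations.* For each long item $e$, normalize the numbers $y_{eo}$ to a probability distribution on its options. If they are all zero, use the option waste. Let $\psi_e$ be the expected usage under this distribution, so that $\|\psi_e\|_1\le1$. By the second constraint of the program, the third can be written as
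$$\sum_Fx_F\Big(a(F)-\frac12\sum_{e\text{ claimed by }F}\psi_e\Big)+\sum_e\psi_e\le\hat b.\tag{3}$$
The vectors in parentheses have norm at most $\Lambda$. Apply Lemma 4.4 to choose one configuration for each block and dummy block. Let $Y_1$ be the resulting left side of (3). It differs from the original by at most $2D\Lambda$ in norm.

*Step 3: releasing half of the tight frames.* Form a graph on the chosen tight frames. Join two frames if they are matched in the sketch of their block, or if they claim the same item.

Only the blocks containing the endpoints of $I_e$ can claim $e$, and each does so at most once. Therefore the edges of the second kind also form a matching. The graph is a union of two matchings, so its components are paths and even cycles.

From each component with $q>k$ vertices, delete at most $2q/k$ vertices so that the remaining components have at most $k$ vertices each. A block has at most $k$ tight frames and a dummy block has none. Hence at most $2(3\epsilon m+1)$ vertices are deleted.

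For a tight frame $f$ of type $j$, put $v_f=\psi_e$ if $f$ claims $e$, and $v_f=\mathbf 1_j$ otherwise. For each remaining component, consider the sums of the $v_f$ over its two color classes, each with probability $1/2$. Use Lemma 4.4 to choose one class from every component.

*Release* the frames in the chosen classes and all deleted frames. Every edge of the graph has a released end. Moreover, the vector
$$Y_2=Y_1+\sum_{f\text{ released}}v_f-\frac12\sum_{f\text{ tight}}v_f$$
satisfies $\|Y_2-Y_1\|_1\le2D\Lambda+3\epsilon m+1$.

A released frame of form 4 gives up its claim. A released frame of form 2 or 3 receives a *spare* compartment of the same type and position. An unreleased frame of form 4 *wins* the item it claims. No item is won twice.

In $Y_2$, a claim on $e$ contributes $-\psi_e$ if it wins and $0$ otherwise. The extra half unit of a frame of form 2 or 3 has become a whole unit if the frame has a spare, and zero otherwise. Thus $Y_2$ is exactly the sum of:

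- $\mathbf 1_j$ for each frame and each spare of type $j$;
- minus one unit of the corresponding segment for each slot;
- $\Delta\mathbf 1_{\rm waste}$ for each dump;
- $\psi_e$ for each long item that was not won.

*Step 4: choosing options.* Apply Lemma 4.4 to choose one option for each long item that was not won. Replacing $\psi_e$ by the usage of that option turns $Y_2$ into a vector $Y_3$. Let $E$ be the sum of the positive entries of $Y_3-\hat b$. By (2) and (3),
$$E\le6D\Lambda+3\epsilon m+1=O(\epsilon m)+O_\epsilon(1).$$

*Step 5: placing the items.* Each frame becomes a compartment of its type. In every block that was not dumped, apply Lemma 3.1(b), with $R$ consisting of the loose frames and the released frames. This set meets every edge of the matching. Put $L_a$ in frame $a$. The set $X_a$ has size at most $\epsilon^3\rho_a\le\min\{\epsilon^3,c_j\}$, where $j$ is the type of $a$. It therefore fits in the margin of a loose frame, in the space of an abandoned claim, or in a spare. Put each won item in its frame.

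The items that chose a segment are eligible for all its slots. In a segment for large items, put one item in each slot. In a segment for tiny items, fill the slots one after another. If tiny items remain, every slot of the segment holds weight more than $1-\epsilon$, so the unused space is at most $2\epsilon$ times the size packed. Over all segments, the items left over have total size at most $E+2\epsilon m$.

An item that chose a whole compartment receives one. An item that chose half a compartment is sent to an $(i+1)$-mark in its interval. There it is paired, if possible, with another item that chose half a compartment of the same type. At most $rz\le D\Lambda$ items remain unpaired, and each becomes a surplus compartment. The number of compartments of type $j$ is now at most the corresponding entry of $Y_3$. Declaring at most $E+r$ of the typed compartments surplus restores all the bounds $b_j$.

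Finally, group the local items of the dumped blocks as in $G$. The waste items, the leftover items and the intermediate items all have an $i$-mark in their intervals, and we group them by Lemma 4.1. The waste entry of $Y_3$ is at most $10\epsilon m+E$, and there are at most $3\epsilon m+1$ marks. So this last step creates $O(\epsilon m+E+1)$ surplus compartments. □

### 4.4 The Algorithm

It remains to find the capacities. The lists of configurations and options do not depend on $c$. Only their validity does, and it is expressed by linear inequalities in $c$: at most $2^k$ for a configuration, by (1), and at most one for an option. Let $\mathcal H$ be the polynomial list of all these inequalities together with those defining $P$. Figure 2 shows the algorithm.

> ALGORITHM $Profile_\epsilon$
>
> 1. For every level at which the intermediate items have total size at most $3\epsilon m$, perform steps 2 and 3.
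> 2. List the points $c\in P$ that are the unique solution of $r$ inequalities of $\mathcal H$ taken as equations.
> 3. If $\mathrm{LP}(c,\frac32\bar m)$ is feasible for a listed point $c$, return $c$ and the grouping of Lemma 4.5.

Figure 2: Algorithm for problem PROFILE.

*Proof of Theorem 2.1.* Since $\epsilon$ and $r$ are fixed, the running time is polynomial. Consider the level of Lemma 4.2. The inequalities of $\mathcal H$ that $c^*$ satisfies define a nonempty polytope inside $P$. Any vertex $c$ of this polytope is listed in step 2.

Every configuration or option that is valid for $c^*$ is valid for $c$. Hence $\mathrm{LP}(c,\frac32\bar m)$ is feasible by Lemma 4.3, and the algorithm returns a solution. Lemma 4.5 bounds the surplus of whichever solution it returns. Rescaling $\epsilon$ completes the proof. □

**Theorem 4.6** *For every fixed $\epsilon>0$,* GROUPING *has a polynomial time algorithm with ratio $3/2+\epsilon$. If loads up to $(1+\epsilon)d_{\max}$ are allowed, we can find in polynomial time a grouping with at most $(1+\epsilon)\mathrm{OPT}$ compartments, where $\mathrm{OPT}$ refers to the original capacity.*

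*Proof.* Apply Theorem 2.1 with $r=1$ and $P=\{1\}$ for every $m\le n$, and keep the best grouping. The choice $m=\mathrm{OPT}$ gives at most $(3/2+\epsilon)\mathrm{OPT}+\beta$ compartments, where $\beta=O_\epsilon(1)$. If $\mathrm{OPT}\ge\beta/\epsilon$, this is at most $(3/2+2\epsilon)\mathrm{OPT}$. Otherwise Corollary 3.2 applies. We run both algorithms and return the better solution.

For the second statement, divide all sizes by $1+\epsilon$. An optimal grouping of the original instance now has loads at most $1/(1+\epsilon)\le1-\epsilon^2$. By Lemma 4.3, $\mathrm{LP}(1,m)$ is feasible for $m=\mathrm{OPT}$ at the level of Lemma 4.2. Trying all $m$ and all levels, we obtain from Lemma 4.5 at most $(1+O(\epsilon))\mathrm{OPT}+O_\epsilon(1)$ compartments. The second part of Corollary 3.2 removes the additive term as before. □

## 5 Inapproximability

**Theorem 5.1** *Unless $P=NP$, neither* GROUPING *nor* CUTTING *has a polynomial time algorithm with asymptotic ratio $\alpha<3/2$. This holds even if any two intervals are equal or disjoint.*

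*Proof.* Take an instance of Partition, scaled so that its numbers sum to $2$. We may assume that none exceeds $1$. Make $q$ copies of the numbers, give the items of copy $j$ the interval $\{j\}$, and let $d_{\max}=1$.

If the instance has a partition, then $\mathrm{OPT}=2q$. Otherwise every copy needs at least three compartments, and $\mathrm{OPT}\ge3q$. An algorithm of cost at most $\alpha\mathrm{OPT}+\beta$ distinguishes these cases when $q>\beta/(3-2\alpha)$.

For CUTTING, take $d=1$, $d_{\min}=0$ and $K=2$. A roll then holds only one compartment, and the same argument applies. □

## 6 Conclusion

Assuming $P\ne NP$, the approximation threshold of bin packing with tolerance intervals is $3/2$. The same is true of the asymptotic threshold of two-phase cutting with padded compartments. The lower bound already holds for fixed classes, so choosing the classes together with the cutting plan does not worsen the achievable ratio. It remains open whether ratio exactly $3/2$ can be attained for GROUPING, and whether the running time can be reduced to $f(\epsilon)\,n^{O(1)}$.

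## References

[1] A. Armbruster, F. Grandoni, A. Tinguely and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[2] J. Chuzhoy, R. Ostrovsky and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Mathematics of Operations Research*, 31:730–738, 2006.

[3] I. Doron-Arad and H. Shachnai. Approximating bin packing with conflict graphs via maximization techniques. In *Graph-Theoretic Concepts in Computer Science (WG)*, 2023.

[4] L. Epstein, C. Imreh and A. Levin. Class constrained bin packing revisited. *Theoretical Computer Science*, 411:3073–3089, 2010.

[5] L. Epstein and A. Levin. On bin packing with conflicts. *SIAM Journal on Optimization*, 19:1270–1298, 2008.

[6] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

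[7] G. Finke, V. Jost, M. Queyranne and A. Sebő. Batch processing with interval graph compatibilities between tasks. *Discrete Applied Mathematics*, 156:556–568, 2008.

[8] K. Jansen and S. Öhring. Approximation algorithms for time constrained scheduling. *Information and Computation*, 132:85–108, 1997.

[9] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[10] E. C. Xavier and F. K. Miyazawa. Approximation schemes for a class-constrained knapsack problem. Technical Report IC-03-012, Instituto de Computação, Universidade Estadual de Campinas, 2003.

[11] E. C. Xavier and F. K. Miyazawa. A one-dimensional bin packing problem with shelf divisions. *Discrete Applied Mathematics*, 156:1083–1096, 2008.
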